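# A SHORT PROOF OF ADAPTATION TO INDIVIDUAL CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A short, self-contained proof is given of the theorem of Cai and Low (2015) on estimating a convex function at a point. The theorem states that a data-driven local average has at most 6 times the risk of the best dyadic local average, and attains a two-point benchmark up to a constant factor at every convex function. The proof rests on a one-step recursion for the root mean squared error. The selected bandwidth does not have to be located relative to the ideal one, and no numerical optimization or summation is needed. The estimator, its threshold and the factor 6 are unchanged.

**Key words and phrases:** Adaptive estimation, backward induction, convex function, oracle inequality, white noise model.

## 1. Introduction

Adaptation to unknown smoothness generally costs a logarithmic factor when a function is estimated at a point (Lepski (1990)). Cai and Low (2015) showed that under convexity there is no such cost, and that one estimator adapts to each individual function. Their framework has also been used for confidence intervals by Cai, Low, and Xia (2013), for stochastic optimization by Zhu et al. (2016), and for the minimizer and minimum of a convex function by Cai, Chen, and Zhu (2023).

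The purpose of this paper is to give a simpler proof of the adaptation theorem, Theorem 3 of Cai and Low (2015). We observe

$$dY(t)=f(t)\,dt+n^{-1/2}\,dW(t),\qquad -\tfrac12\le t\le\tfrac12,$$

where $W$ is standard Brownian motion and $f$ belongs to the class $F_c$ of real-valued convex functions on $[-1/2,1/2]$. The risk of an estimator $\hat T$ of $f(0)$ is $R(\hat T,f)=E_f(\hat T-f(0))^2$.

### 1.1. Benchmark and estimation procedure

Cai and Low measure the difficulty of the problem at $f$ by

$$R_n(f)=\sup_{g\in F_c}\inf_{\hat T}\max\{R(\hat T,f),R(\hat T,g)\}.$$

Their procedure is built from the local averages $\hat L_a=(2a)^{-1}\int_{-a}^a dY(t)$, which have variance $1/(2an)$. The best of these has risk

$$r_n(f)=\inf_{0<a\le1/2}R(\hat L_a,f).$$

For $j\ge1$ put $\delta_j=\hat L_{2^{-j}}$ and $\sigma_j^2=\operatorname{Var}(\delta_j)=2^{j-1}/n$. Throughout the paper $\lambda=\sqrt2$. The estimator is

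$$\hat T_*=\delta_{\hat j},\qquad \hat j=\inf\{j\ge1:\delta_j-\delta_{j+1}\le\lambda\sigma_j\}.\tag{1.1}$$

The theorem has two main parts. One is the oracle inequality $R(\hat T_*,f)\le6\inf_jR(\delta_j,f)$, and the other is the comparison of $r_n(f)$ with $R_n(f)$.

### 1.2. Relation to earlier work

The only earlier proof known to us is the original one. It splits the risk into three sums according to the position of $\hat j$ relative to the ideal index, and splits the last sum into three again. This requires bias bounds near the ideal index (Lemmas 1 and 7 of that paper), a numerical summation, and two numerical lemmas (Lemmas 9 and 10). These bound the suprema of an infinite series in products of normal probabilities and of functions of two variables. Cai, Low, and Xia (2013) also analyze their selection rules through concentration around an ideal index. The original comparison with $R_n(f)$ passes through a curvature function, a local modulus of continuity, and the bounded normal mean problem.

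Here the oracle inequality comes from a single recursion, (5.3) below, and the comparison with $R_n(f)$ is made directly. The recursion and the induction that solves it are the new part of the argument.

Several ingredients are taken from Cai and Low (2015), and are proved again here. They are the independence of the differences $\delta_j-\delta_{j+1}$, Lemma 1 below, the use of the symmetrized function to choose a scale, and the idea of an alternative that is a shift of $f$ or is linear near the origin. The two-point bound by Hellinger affinity is classical; see Le Cam (1973) and Ibragimov and Has'minskii (1981). Truncation followed by backward induction is a standard device in optimal stopping (Chow, Robbins, and Siegmund (1971)).

### 1.3. Organization of the paper

Section 2 compares the oracle risks with the benchmark. Section 3 sets up the recursion and states the theorem, and Section 4 comments on its scope. The proofs are in Section 5.

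## 2. Oracle Risks and the Benchmark

Write $b_j=E\delta_j-f(0)$. Convexity enters the analysis of $\hat T_*$ only through the first part of the following lemma.

**Lemma 1.** *For every $f\in F_c$,*

$$0\le b_{j+1}\le\tfrac12b_j,\qquad j\ge1,\tag{2.1}$$

*and*

$$\inf_jR(\delta_j,f)\le2r_n(f).\tag{2.2}$$

One alternative to $f$ is enough to connect $r_n(f)$ with the benchmark.

**Proposition 1.** *For every $f\in F_c$, $\;r_n(f)\le3e\,R_n(f)$.*

## 3. Analysis of the Risk by Recursion

For $i\le j$ we have $\operatorname{Cov}(\delta_i,\delta_j)=2^{i-1}2^{j-1}2^{1-j}/n=\sigma_i^2$. The Gaussian sequence $(\delta_j)$ therefore has independent increments, with variances $\sigma_{j+1}^2-\sigma_j^2=\sigma_j^2$. Hence

$$\delta_j-\delta_{j+1}=\sigma_j(\mu_j+Z_j),\qquad \mu_j=\frac{b_j-b_{j+1}}{\sigma_j}\ge0,$$

where the $Z_j$ are standard normal and $\delta_1,Z_1,Z_2,\dots$ are independent. The procedure stops at the first $j$ with $Z_j\le\lambda-\mu_j$. Since $\mu_j\le b_1/\sigma_1$ for all $j$, it stops almost surely.

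Fix $J\ge1$ and force the procedure to stop by level $J$. Set $U_J=b_J$ and, for $j=J-1,\dots,1$,

$$U_j=\begin{cases}b_j,&\text{if } Z_j\le\lambda-\mu_j,\\ U_{j+1}-\sigma_jZ_j,&\text{if } Z_j>\lambda-\mu_j.\end{cases}\tag{3.1}$$

Let $v_j=(EU_j^2)^{1/2}$. With $m=\min(\hat j,J)$, unwinding (3.1) gives $U_1=b_m-\sum_{j<m}\sigma_jZ_j$, so that $\delta_m-f(0)=(\delta_1-E\delta_1)+U_1$. The two terms on the right are independent, and thus

$$E\big(\delta_{\min(\hat j,J)}-f(0)\big)^2=\sigma_1^2+v_1^2.\tag{3.2}$$

**Lemma 2.** *For $1\le j\le J$,*

$$v_j\le b_j+\sigma_j.\tag{3.3}$$

*For $1\le j<J$,*

$$v_j\le b_{j+1}+\sqrt{\tfrac{13}{3}}\,\sigma_j,\tag{3.4}$$

$$v_j^2\le v_{j+1}^2+\tfrac{19}{3}\sigma_j^2.\tag{3.5}$$

To compare $\hat T_*$ with any given $\delta_k$, it suffices to apply (3.4) at level $k-1$ and sum (3.5) over the earlier levels. This yields the theorem.

**Theorem 1** (Cai and Low (2015, Theorem 3)). *For every $f\in F_c$ and every $n$, the estimator (1.1) with $\lambda=\sqrt2$ satisfies*

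$$E(\hat T_*-f(0))^2\le6\inf_jE(\delta_j-f(0))^2.\tag{3.6}$$

*Consequently,*

$$E(\hat T_*-f(0))^2\le12\,r_n(f)\le36e\,R_n(f).\tag{3.7}$$

**Remark 1.** The last constant is left unspecified in the original statement. Inequality (3.6) of Cai and Low (2015) gives the value $12\cdot891/32$, which is about 334, whereas $36e<98$.

## 4. Discussion

The proof of (3.6) applies to every drift whose biases satisfy (2.1), whether or not it is convex. The original proof also uses a second consequence of convexity, that $b_j-b_{j+1}$ is at least halved at each level.

The factor $1/2$ in (2.1) matters only for (3.5). Suppose instead that $0\le b_{j+1}\le\theta b_j$ for all $j$, with $0<\theta<1$. Then (3.5) holds with $19/3$ replaced by $1+\frac43(1-\theta)^{-2}$, and the same proof gives

$$E(\hat T_*-f(0))^2\le\inf_k\Big\{6b_k^2+\Big(\frac{31}{10}+\frac{2}{3(1-\theta)^2}\Big)\sigma_k^2\Big\}.$$

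## 5. Proofs

We begin with two bounds for the normal distribution, then prove the lemmas and the proposition, and finish with the theorem. Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$. We write $E[X;A]$ for $E(X1_A)$.

### 5.1. A preparatory result

**Lemma 3.** *For $\mu\ge0$,*

$$\mu^2\Phi(\lambda-\mu)\le\tfrac43,\tag{5.1}$$

$$h(\mu):=E[(Z+\lambda)^2;Z>\lambda-\mu]\le\min(1+2\mu,\,3).\tag{5.2}$$

**Proof.** The concave function $\log\Phi$ lies below its tangent at 0, so $\Phi(x)\le\frac12e^{cx}$ with $c=\sqrt{2/\pi}$. Since $\mu^2e^{-c\mu}$ is largest at $\mu=2/c$,

$$\mu^2\Phi(\lambda-\mu)\le\pi e^{2/\sqrt\pi-2}=1.31\ldots<\tfrac43.$$

For (5.2), first note that $h(\mu)\le E(Z+\lambda)^2=3$. Integration by parts and the inequality $1-\Phi(\lambda)\le\phi(\lambda)/\lambda$ give

$$h(0)=3\{\lambda\phi(\lambda)+1-\Phi(\lambda)\}\le\frac{9}{2e\sqrt\pi}<1.$$

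Also $(z+\lambda)^2\le2z^2+4\le4e^{z^2/2}$ for all $z$, and so

$$h(\mu)-h(0)=\int_{\lambda-\mu}^{\lambda}(z+\lambda)^2\phi(z)\,dz\le\frac{4\mu}{\sqrt{2\pi}}\le2\mu.\qquad\square$$

### 5.2. Proofs of the lemmas and the proposition

#### 5.2.1. Proof of Lemma 1

For $0\le t<1/2$ let $f_s(t)=\frac12\{f(t)+f(-t)\}-f(0)$. This function is continuous, convex and nonnegative, with $f_s(0)=0$. Hence $f_s(ut)\le uf_s(t)$ for $0\le u\le1$. The bias of $\hat L_a$ is $b(a)=\int_0^1f_s(ax)\,dx$, so

$$0\le b(ua)\le u\,b(a),\qquad 0<u\le1.$$

Taking $u=1/2$ gives (2.1). Given $a\in(0,1/2]$, choose $j\ge1$ with $a/2<2^{-j}\le a$. Then $0\le b_j\le b(a)$ and $\sigma_j^2\le2\operatorname{Var}(\hat L_a)$, which gives (2.2). $\square$

#### 5.2.2. Proof of Proposition 1

The function $tf_s^2(t)$ is continuous and nondecreasing, and vanishes at 0. Put

$$a=\sup\{t\in[0,\tfrac12):ntf_s^2(t)\le1\}>0,\qquad d=(na)^{-1/2}.$$

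For $0<t<a$ and $0\le u<1$ we have $f_s(ut)\le u(nt)^{-1/2}$. Letting $t\uparrow a$ gives $f_s(ua)\le ud$. Thus $b(a)\le d/2$, and

$$r_n(f)\le\frac{d^2}{4}+\frac1{2an}=\frac34d^2.$$

We now find $g\in F_c$ with $g(0)-f(0)=d$ and $s^2:=n\|g-f\|_2^2\le4$. If $a=1/2$, take $g=f+d$, for which $s^2=2$.

If $a<1/2$, then $f_s(a)=d$. Take $g=\max(f,\ell)$, where $\ell$ is the affine function that agrees with $f$ at $\pm a$. By convexity $g=\ell$ on $[-a,a]$ and $g=f$ elsewhere. The difference $w=g-f$ is nonnegative, $w(0)=d$, and

$$w(t)+w(-t)=2d-2f_s(t)\le2d,\qquad 0\le t\le a.$$

Hence $s^2\le n\int_0^a\{w(t)+w(-t)\}^2dt\le4nad^2=4$.

Let $L=dP_g/dP_f$ be the likelihood ratio. Under $P_f$ we have $\log L\sim N(-s^2/2,s^2)$, so $E_f\sqrt L=e^{-s^2/8}\ge e^{-1/2}$. For any estimator $\hat T$, the triangle and Cauchy–Schwarz inequalities give

$$de^{-1/2}\le E_f\Big[\big(|\hat T-f(0)|+|\hat T-g(0)|\big)\sqrt L\Big]\le R(\hat T,f)^{1/2}+R(\hat T,g)^{1/2}.$$

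Therefore $R_n(f)\ge d^2/(4e)\ge r_n(f)/(3e)$. $\square$

#### 5.2.3. Proof of Lemma 2

Let $j<J$ and let $v$ be any number with $v\ge v_{j+1}$. Then $EU_{j+1}^2\le v^2$ and $-EU_{j+1}\le v$. Moreover $U_{j+1}$ is independent of $Z_j$, and $E[Z_j;Z_j>\lambda-\mu_j]=\phi(\lambda-\mu_j)>0$. Expanding the square of (3.1) therefore gives the recursion

$$v_j^2\le b_j^2\,\Phi(\lambda-\mu_j)+E\big[(v+\sigma_jZ)^2;Z>\lambda-\mu_j\big].\tag{5.3}$$

First take $v=v_{j+1}$. By (2.1), $b_j\le2\mu_j\sigma_j$, so (5.1) bounds the first term on the right by $\frac{16}3\sigma_j^2$. The second term is at most $E(v_{j+1}+\sigma_jZ)^2=v_{j+1}^2+\sigma_j^2$. This proves (3.5).

We prove (3.3) and (3.4) together by backward induction, starting from $v_J=b_J$. Suppose (3.3) holds at level $j+1$. Since $\sigma_{j+1}=\lambda\sigma_j$, we may take $v=b_{j+1}+\lambda\sigma_j$. Since $b_j=b_{j+1}+\mu_j\sigma_j$, the right side of (5.3) is then exactly $E(b_{j+1}+\sigma_jX)^2$, where

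$$X=\begin{cases}\mu_j,&\text{if } Z\le\lambda-\mu_j,\\ Z+\lambda,&\text{if } Z>\lambda-\mu_j.\end{cases}$$

Minkowski's inequality gives $v_j\le b_{j+1}+\sigma_j(EX^2)^{1/2}$, and Lemma 3 gives

$$EX^2=\mu_j^2\Phi(\lambda-\mu_j)+h(\mu_j)\le\min\big\{\mu_j^2+1+2\mu_j,\ \tfrac43+3\big\}.$$

The first bound yields $v_j\le b_{j+1}+\sigma_j(\mu_j+1)=b_j+\sigma_j$, which completes the induction. The second yields (3.4). $\square$

### 5.3. Proof of Theorem 1

Fix $k\ge1$ and let $J\ge k$. If $k=1$, then (3.3) gives $\sigma_1^2+v_1^2\le2b_1^2+3\sigma_1^2$.

If $k\ge2$, sum (3.5) over $1\le j\le k-2$, using $\sum_{j=1}^{k-2}\sigma_j^2=\sigma_{k-1}^2-\sigma_1^2$. Then apply (3.4) at level $k-1$, together with $(x+y)^2\le6x^2+\frac65y^2$. This gives

$$\sigma_1^2+v_1^2\le\frac{19}3\sigma_{k-1}^2+v_{k-1}^2\le6b_k^2+\Big(\frac{19}3+\frac{26}5\Big)\sigma_{k-1}^2=6b_k^2+\frac{173}{30}\sigma_k^2.$$

In both cases (3.2) shows that

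$$E\big(\delta_{\min(\hat j,J)}-f(0)\big)^2\le6(b_k^2+\sigma_k^2)=6E(\delta_k-f(0))^2.$$

Let $J\to\infty$. Since $\hat j$ is finite almost surely, Fatou's lemma gives the same bound for $\hat T_*$. Taking the infimum over $k$ proves (3.6), and (3.7) follows from (2.2) and Proposition 1. $\square$
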